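\documentclass[12pt, letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bi}{{\mathbf{i}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bHM}{\mathbb{HM}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\large \bf Exact Solution Of The Yakubovich Inequality\\
In Strongly Polynomial Time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
The paper deals with the exact solution of the linear matrix inequality (LMI) of Yakubovich lemma. It is proven that a solution can be computed with a number of arithmetic operations and comparisons that is polynomial in the dimensions and independent of the feasibility margin. The algorithm is deterministic, strongly polynomial, and valid over any ordered field. It covers the non-strict LMI for controllable systems and the strict LMI without controllability, including the Iwasaki--Hara version for a frequency segment with ends in the field. Consequently, the strict LMI has a solution that is a continuous piecewise rational function of the data, of degree polynomial in the dimensions. For polynomial dependence on parameters, the resulting degree bound involves neither the margin nor the number of parameters. Two examples show that the division into pieces is necessary, and that S-procedure has no solution of this kind.

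\section{Introduction}

The Kalman--Yakubovich--Popov lemma converts a frequency-domain inequality into a quadratic Lyapunov function. The frequency-domain inequality can be checked exactly by a finite procedure of Routh--Sturm type~\cite{Siljak}. The Lyapunov matrix is normally found by an infinite process, either through an invariant subspace of a Hamiltonian matrix~\cite{Laub} or by an interior-point method~\cite{VBWHR}. The accuracy that such a process must reach grows as the data approach the boundary of feasibility.

The same difficulty arises when the data depend on parameters. S.~V.~Gusev~\cite{Gusev06} showed that on a compact set of parameters the strict Yakubovich inequality has a continuous solution, and hence a polynomial one; see also P.-A.~Bliman~\cite{Bliman}. That argument applies to every strict LMI. It gives neither a formula for the solution nor a bound on its degree.

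We show that the Yakubovich inequality is much better than a general LMI in this respect. It can be solved exactly by polynomially many additions, subtractions, multiplications, divisions and comparisons, however small the margin is. For a controllable system the margin may be zero. The algorithm yields a universal solution of the strict inequality, which is continuous and piecewise rational of polynomial degree. No such result holds for the Lur'e--Riccati equation, which needs a square root in dimension one. It also fails for S-procedure with one constraint.

That a solution exists in the field of the data is essentially known. For sums of squares of polynomials in one variable this goes back to E.~Landau~\cite{Landau}, E.~Artin~\cite{Artin} and J.~W.~S.~Cassels~\cite{Cassels}. Gusev~\cite{Gusev14} proved the lemma for a class of ordered fields that includes $\bQ$ and fields of rational functions. For scalar polynomials over $\bQ$ there is an algorithm of polynomial bit complexity~\cite{MSS}; it approximates the roots, and the number of its arithmetic operations depends on the coefficients. The general constructions for Hilbert's 17th problem give continuous dependence on the data~\cite{Delzell} and work over any ordered field~\cite{LPR}, but the bound in~\cite{LPR} is a tower of five exponentials. Our contribution is the polynomial bound on the number of operations and on the degree in the data. To our knowledge, it is new even for writing one nonnegative polynomial in one variable as a weighted sum of squares.

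The exponents in our bounds are large, and we do not propose the algorithm as a numerical method. LMIs with further decision variables or constraints are not covered.

\section{Strongly polynomial algorithms}\label{s:alg}

Let $K$ be an ordered field, not necessarily Archimedean, and let $\RR$ be its real closure. The main cases are $K=\bQ$ and $K=\RR=\bR$. We write $\bi=\sqrt{-1}$, and $\bHM_n(K)$ for the Hermitian $n\times n$ matrices over $K(\bi)$. An element of $K(\bi)$ is stored as a pair of elements of $K$, and a polynomial as the list of all its coefficients.

Consider a deterministic algorithm that has the constants $0,1$ and handles elements of $K$ only through the four arithmetic operations and comparisons. A \emph{branch} is a sequence of outcomes of the comparisons. We speak of an \emph{SP-algorithm} if there is a constant $c$ such that, for inputs of $\nu\ge2$ elements,
\begin{itemize}
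\item[(a)] the number of steps is at most $\nu^c$;
\item[(b)] for $K=\bQ$, all intermediate numbers have bit size polynomial in that of the input;
\item[(c)] on each branch, each output is a ratio of two integer polynomials in the input, of degree at most $\nu^c$, and the denominator does not vanish on this branch.
\end{itemize}
Conditions (a) and (b) define strong polynomiality~\cite{GLS}. Condition (c) is additional.

We use the following standard SP-algorithms, which come from expansion of products and from Cramer's rule~\cite[Chapter~8]{BPR}:
\begin{itemize}
\item sums and products of lists of matrices, determinants, adjugates, and choice of independent columns, the entries being polynomials in at most two variables;
\item solution of linear systems, division of polynomials, subresultants, and the greatest common divisor of a list of polynomials in one variable.
\end{itemize}
A composition of a bounded number of stages, each making polynomially many independent calls to SP-algorithms, is an SP-algorithm.

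We also use \emph{sign queries}. Given a nonzero $f\in K[t]$ and a polynomial $F$ in four variables over $K$, a query returns the signs of $F(\Re y,\Im y,\Re z,\Im z)$ for all roots $y,z\in\RR(\bi)$ of $f$, the roots being numbered lexicographically. Cylindrical decomposition in a fixed dimension does this within (a) and (b)~\cite[Chapter~11]{BPR}. The answers serve only to choose rational constants of bit size polynomial in $\nu$. These are fixed on a branch, so (c) is not affected.

Apart from the choice of such constants, every construction below has a bounded number of stages. Hence only its correctness needs proof, and it suffices to give the proof for $K=\bR$. Indeed, for fixed dimensions the algorithm is a finite tree, and its correctness is a first-order statement. By Tarski's principle this statement passes from $\bR$ to $\RR$. On inputs from $K$ the computation stays in $K$.

\section{Yakubovich Lemma over an ordered field}

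We start with the non-strict inequality. For $K=\bR$ the equivalence below is classical~\cite{Yak62,Yak73}. The new assertion is the last one.

\begin{theorem}\label{t:nonstrict}
Let $A\in K(\bi)^{n_x\times n_x}$, $B\in K(\bi)^{n_x\times n_u}$, $G\in\bHM_{n_x+n_u}(K)$. Suppose that the pair $(A,B)$ is controllable; then the following statements are equivalent:

{\rm 1.} $\begin{pmatrix}x\\u\end{pmatrix}^{\!*}G\begin{pmatrix}x\\u\end{pmatrix}\ge0$ for all $\omega\in\RR$ and all vectors $x,u$ over $\RR(\bi)$ with $\bi\omega x=Ax+Bu$.

{\rm 2.} There is $H\in\bHM_{n_x}(K)$ such that
\begin{equation}\label{e:lmi}
G\ge\begin{pmatrix}HA+A^*H&HB\\B^*H&0\end{pmatrix}.
\end{equation}

One SP-algorithm, the same for all $K$, decides whether these statements hold and, if they do, returns $H$.
\end{theorem}

The strict inequality is treated in the generality of T.~Iwasaki and S.~Hara~\cite{IH}. For $Y_1,Y_2\in K(\bi)^{n\times n_z}$ and $X\in K(\bi)^{n\times n}$ put
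$$\Lambda(X)=Y_2^*XY_1+Y_1^*X^*Y_2 .$$
We distinguish two cases.
\begin{itemize}
\item \emph{Line.} A pair $(\alpha,\beta)\ne(0,0)$ is admissible if $\alpha,\beta\in\RR$. A matrix $X$ is admissible if $X+X^*=0$.
\item \emph{Arc.} A pair $(\alpha,\beta)\ne(0,0)$ is admissible if $\alpha,\beta\in\RR$ are nonnegative. A matrix $X$ is admissible if $X+X^*>0$.
\end{itemize}

\begin{theorem}\label{t:strict}
Let $G\in\bHM_{n_z}(K)$. In either case the following statements are equivalent:

{\rm 1.} $z^*Gz>0$ for every vector $z\ne0$ over $\RR(\bi)$ such that $\alpha Y_1z=\beta Y_2z$ for some admissible pair.

{\rm 2.} There is an admissible $X\in K(\bi)^{n\times n}$ such that $G>\Lambda(X)$.

One SP-algorithm, the same for all $K$, decides whether these statements hold and, if they do, returns $X$.
\end{theorem}

The line case with $Y_1=-\bi(A,B)$, $Y_2=(I,0)$, $X=\bi H$ is the strict form of~\eqref{e:lmi}. Controllability is not needed here.

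For a pencil $\lambda N-M$ and a segment $a\le\lambda\le b$, where $a<b$ lie in $K$, take the arc case with $Y_1=M-aN$, $Y_2=bN-M$. Writing $X=\frac12H_2+\frac{\bi}{b-a}H_1$ with Hermitian $H_1,H_2$, we get the Iwasaki--Hara expression
\begin{align*}
\Lambda(X)={}&\bi(N^*H_1M-M^*H_1N)-M^*H_2M\\
&+\tfrac{a+b}2(M^*H_2N+N^*H_2M)-ab\,N^*H_2N,\qquad H_2>0 .
\end{align*}
The matrix frequency-domain inequality of~\cite[Theorem~5]{Gusev06} on this segment corresponds to the pencil $I_m\otimes(\lambda N-M)$. Circles and arcs specified by three points of $K(\bi)\cup\{\infty\}$, including the ends of the arc, reduce to the two cases by a M\"obius transformation.

\begin{corollary}
Let $\Phi(t)$ be an $m\times m$ matrix polynomial of degree at most $2d$, with coefficients in $\bHM_m(K)$, such that $\Phi(t)\ge0$ on $\RR$. An SP-algorithm finds $c_j\in K$, $c_j\ge0$, and $v_j\in K(\bi)[t]^m$ such that
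$$\Phi(t)=\sum_{j=1}^{m(d+1)}c_j\,v_j(t)v_j(t)^*,\qquad t\in\RR .$$
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:nonstrict} to the chain of integrators with $(x,u)=(v,\omega v,\dots,\omega^dv)$, taking for $G$ any Hermitian Gram matrix of $\Phi$. The difference of the two sides of~\eqref{e:lmi} is a positive semidefinite Gram matrix of $\Phi$. Its $LDL^*$ decomposition gives the formula.
\end{proof}

Theorems~\ref{t:nonstrict} and~\ref{t:strict} are proven in Sections~\ref{s:core}--\ref{s:constr}.

\section{Parameter-dependent Yakubovich Lemma}

Let $K=\bR$. A map is \emph{piecewise rational of degree at most $e$} if its domain is a finite union of semialgebraic sets, on each of which its coordinates are ratios of polynomials of degree at most $e$ with nonvanishing denominators.

Fix the dimensions and one of the two cases. Let $\cU$ be the set of all triples $(Y_1,Y_2,G)$ that satisfy statement~1 of Theorem~\ref{t:strict}.

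\begin{theorem}\label{t:param}
There is an absolute constant $c$ with the following properties.

{\rm 1.} There is a continuous map $\mathbf X$ on $\cU$, piecewise rational of degree at most $(n+n_z)^c$, whose values are admissible and satisfy $G>\Lambda(\mathbf X)$.

{\rm 2.} On the set of controllable triples $(A,B,G)$ for which~\eqref{e:lmi} is feasible, this LMI has a piecewise rational solution of degree at most $(n_x+n_u)^c$. Continuity is not asserted here.
\end{theorem}

\begin{proof}
The second part is property (c) of the algorithm of Theorem~\ref{t:nonstrict}.

For the first part, let $P_l/Q_l$ be the outputs on the finitely many successful branches of the algorithm of Theorem~\ref{t:strict}. Here $P_l$ is a matrix polynomial in the data and $Q_l$ is a real common denominator. In the line case replace $P_l$ by its skew-Hermitian part. Let $D_{lj}$ be the leading principal minors of $Q_l^2G-Q_l\Lambda(P_l)$ and, in the arc case, of $Q_l(P_l+P_l^*)$ as well. Put
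$$w_l=\prod_j\max(D_{lj},0),\qquad
\mathbf X=\frac{\sum_l w_lQ_lP_l}{\sum_l w_lQ_l^2}.$$
We have $w_l>0$ exactly where $Q_l\ne0$ and $P_l/Q_l$ is an admissible solution. So the denominator is positive on $\cU$, and $\mathbf X$ is a continuous convex combination of solutions. Where the signs of all $D_{lj}$ are fixed, the numerator and the denominator are polynomials. Their degrees do not depend on the number of summands and are polynomial in $n+n_z$.
\end{proof}

\begin{corollary}
Let $(Y_1(p),Y_2(p),G(p))\in\cU$ depend continuously on a point $p$ of a topological space $\cD$. Then $X(p)=\mathbf X(Y_1(p),Y_2(p),G(p))$ is a continuous solution. If $\cD\subset\bR^k$ is semialgebraic and the data are polynomials of degree at most $d$, then $X(p)$ is piecewise rational of degree at most $d\,(n+n_z)^c$.
\end{corollary}

This bound does not involve $k$, $\cD$ or the margin. No polynomial bound on the number of pieces is claimed.

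\section{Polynomials without real roots}\label{s:core}

Let $f\in K[t]$ be a monic squarefree polynomial of degree $n\ge2$ without roots in $\RR$. The main step is to write $-1$ as a weighted sum of squares in $\cA=K[t]/(f)$. The notation of this section is local, and in the proofs $K=\bR$.

Let $\cZ$ be the set of complex roots of $f$. We regard elements of $\cA$ as functions on $\cZ$. The elementary symmetric functions $e_r(w)$ of the values of $w\in\cA$ are, up to sign, the coefficients of the characteristic polynomial of multiplication by $w$. In particular, $\Tr w=\sum_{y\in\cZ}w(y)$ is computable.

The roots may be arbitrarily close to the real axis. The first lemma shows that the derivatives of $f$ still detect, with an absolute gap, that they are not real. It was suggested by Thom's lemma~\cite{BPR}, which distinguishes real roots by the signs of the derivatives.

\begin{lemma}\label{l:gap}
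For each $z\in\cZ$ there is $j\in\{1,\dots,n\}$ such that
$$|\Im f^{(j)}(z)|\ge\tfrac25\,|f^{(j)}(z)|>0 .$$
\end{lemma}

\begin{proof}
Let $\eta=\Im z\ne0$, $\partial=\eta\,d/dt$, $a_j=(\partial^jf)(z)$ and $b_j=\Im a_j$. Since $f$ is real and $\bar z=z-2\bi\eta$, Taylor's formula gives
$$b_j=\Bigl(\partial^j\,\frac{1-e^{-2\bi\partial}}{2\bi}\,f\Bigr)(z).$$
Consider the series
$$\frac{2\bi x}{1-e^{-2\bi x}}=x\cot x+\bi x=\sum_{r\ge0}\beta_rx^r .$$
All nonconstant coefficients of $x\cot x$ are nonpositive, so $\sum|\beta_r|=3-\cot1<5/2$. The operator $\partial$ is nilpotent on polynomials of degree at most $n$. Therefore $a_{j+1}=\sum_r\beta_rb_{j+r}$ for $j\ge0$, and
$$0<|a_n|\le\max_{j\ge1}|a_j|\le\tfrac52\max_{j\ge0}|b_j| .$$
As $b_0=0$, an index that maximizes $|b_j|$ has the required property.
\end{proof}

For $j=1,\dots,n$ put
$$g_j=f^{(j)}+\frac{f}{\gcd(f,f^{(j)})},\qquad u_j=g_j^2,\qquad
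\zeta_j(y)=\frac{u_j(y)}{|u_j(y)|}.$$
At every root exactly one of the two summands of $g_j$ is nonzero, so $g_j$ is invertible in $\cA$. By Lemma~\ref{l:gap},
\begin{equation}\label{e:gap}
\max_j|\zeta_j(y)-1|\ge4/5\qquad\text{for all }y\in\cZ .
\end{equation}

Thus at each root some square has an argument far from zero. Its modulus, however, may be a fractional power of a very small quantity, which a bounded number of rational operations cannot approximate. The next lemma finds a product of the $u_j$ whose argument is still away from zero and whose modulus is comparable with a computable number.

\begin{lemma}\label{l:mono}
For each $z\in\cZ$, given by its number, an SP-algorithm finds $g\in\cA$ and $c\in K$, $c>0$, such that $x_0=g(z)^2/c$ satisfies
$$\frac1{2n}\le|x_0|\le4,\qquad\Bigl|\frac{x_0}{|x_0|}-1\Bigr|\ge\frac1{2n}.$$
\end{lemma}

\begin{proof}
Fix the constants
$$L=5n,\qquad\kappa=\frac1{32n^2},\qquad\gamma=\frac{\kappa}{8nL},\qquad
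N=L+\frac{2(3n+9)}{\gamma}.$$
Then $N=O(n^5)$ is an integer, and
\begin{equation}\label{e:N}
2^{n+2}e^{-(N-L)\gamma/2}=2^{n+2}e^{-3n-9}\le\kappa/4 .
\end{equation}

\emph{Step 1: clusters.} Put $\rho_j(y)=\log|u_j(y)/u_j(z)|$. For each $j$, sort the roots by $|u_j|$ and cut the list wherever the ratio of two neighbours exceeds $1+\gamma$. This needs only sign queries. Let $\Gamma_j$ be the part containing $z$, and let $\Gamma=\bigcap_j\Gamma_j$. Then $z\in\Gamma$, and $|\rho_j|\le n\gamma$ on $\Gamma_j$. For $y\notin\Gamma_j$ let $d_j(y)$ be the distance from $\rho_j(y)$ to $\rho_j(\Gamma_j)$. We have
\begin{equation}\label{e:dist}
d_j(y)\ge\gamma/2,\qquad|\rho_j(y)|\le d_j(y)+n\gamma .
\end{equation}

\emph{Step 2: exponents.} For an integer vector $m=(m_1,\dots,m_n)$ write $\zeta^m(y)=\prod_j\zeta_j(y)^{m_j}$ and
$$S(m)=\sum_{y\in\Gamma}\zeta^m(y),\qquad
J(m)=\Re\bigl[S(m)\,(\zeta^{-m}(z)-1)\bigr].$$
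Let the $m_j$ be independent, each the difference of two independent uniform elements of $\{0,\dots,L-1\}$. For $|\zeta|=1$ the mean of $\zeta^{m_j}$ is the normalized Fej\'er kernel
$$\phi(\zeta)=\Bigl|\frac1L\sum_{r=0}^{L-1}\zeta^r\Bigr|^2,\qquad
0\le\phi(\zeta)\le\min\Bigl(1,\frac4{L^2|\zeta-1|^2}\Bigr).$$
Keeping only the term $y=z$ in the first sum below and using~\eqref{e:gap} in the second, we obtain
$$\mathbb E\,J=\sum_{y\in\Gamma}\prod_j\phi\Bigl(\frac{\zeta_j(y)}{\zeta_j(z)}\Bigr)
-\sum_{y\in\Gamma}\prod_j\phi(\zeta_j(y))\ge1-\frac{25n}{4L^2}\ge\frac78 .$$

A suitable $m$ is found deterministically by the method of conditional expectations~\cite{AS}. Using sign queries, choose for each $\zeta_j(y)$ a rational point of the unit circle at distance at most $1/(24n^2L)$, from a fixed net of polynomial size. Let $\tilde J$ be $J$ with these points substituted. Since $\sum|m_j|\le nL$, we have $|\tilde J-J|\le1/8$, and so $\mathbb E\,\tilde J\ge3/4$. The conditional expectations of $\tilde J$ given $m_1,\dots,m_j$ are rational numbers, computed by the same product formula. Fix the $m_j$ one after another so that they do not decrease. This gives $|m_j|<L$ and $J(m)\ge5/8$. As $|S(m)|\le n$, it follows that
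\begin{equation}\label{e:S}
|S(m)|\ge\frac5{16},\qquad|\zeta^m(z)-1|\ge\frac5{8n}.
\end{equation}
Put $g=\prod_jg_j^{m_j}$.

\emph{Step 3: modulus.} We approximate the indicator of $\Gamma_j$ by an element of $\cA$, in the spirit of the tangent Graeffe iteration~\cite{MZ}. Let $w=u_j^N$. Suppose that the $r$ roots with the largest $|u_j|$ form a set $U$ that ends at one of the cuts of Step~1. Define
$$E_r=\frac1{e_r(w)}\sum_{l=1}^r(-1)^{l-1}e_{r-l}(w)\,w^l\in\cA,$$
and put $E_0=0$, $E_n=1$. With $w^I=\prod_{y\in I}w(y)$, we have
$$E_r(y)=\sum_{|I|=r,\ I\ni y}w^I\Big/\sum_{|I|=r}w^I .$$
For $I\ne U$, pair the elements of $I\setminus U$ with those of $U\setminus I$. This writes $|w^I/w^U|$ as a product of ratios, each at most $e^{-N\gamma/2}$. Hence $|e_r(w)|\ge|w^U|/2>0$ by~\eqref{e:N}.

Let $d$ be the distance from $\rho_j(y)$ to the values of $\rho_j$ on the other side of the cut. If $y$ belongs to exactly one of $I$ and $U$, the ratio involving $y$ is at most $e^{-Nd}$. Therefore
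$$|E_r(y)-1_U(y)|\le2^{n+1}e^{-Nd}.$$

Let $P_j=E_{r'}-E_r$, where $r<r'$ are the two cuts that bound $\Gamma_j$. Then $|P_j-1|\le\kappa/4$ on $\Gamma_j$, and $|P_j(y)|\le2^{n+2}e^{-Nd_j(y)}$ elsewhere. We claim that
\begin{equation}\label{e:X}
\bigl|P_j(y)e^{m_j\rho_j(y)}-1_{\Gamma_j}(y)\bigr|\le\kappa\qquad\text{for all }y\in\cZ .
\end{equation}
On $\Gamma_j$ this holds because $|m_j\rho_j|\le Ln\gamma=\kappa/8$. Elsewhere, by~\eqref{e:dist} and~\eqref{e:N}, the left side is at most $2^{n+2}e^{-(N-L)d_j(y)}e^{\kappa/8}\le\kappa$.

Now put $c=|\Tr(g^2P_1\cdots P_n)|$. We have
$$\frac{\Tr(g^2P_1\cdots P_n)}{|g(z)|^2}
=\sum_{y\in\cZ}\zeta^m(y)\prod_jP_j(y)e^{m_j\rho_j(y)} .$$
By~\eqref{e:X}, this differs from $S(m)$ by at most $n((1+\kappa)^n-1)\le2n^2\kappa=1/16$. So~\eqref{e:S} gives $1/4\le c/|g(z)|^2\le2n$. Finally, $x_0/|x_0|=\zeta^m(z)$.
\end{proof}

A square matrix polynomial $P(s,t)=\sum P_{jl}s^jt^l$ is called a \emph{positive kernel} if the block matrix $(P_{jl})$ is Hermitian and positive semidefinite. Scalar positive kernels over $K$ are the sums of terms $c\,g(s)g(t)$ with $c\ge0$. They are closed under addition and multiplication. We store weighted sums of squares in this form, so that products need not be expanded into squares.

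\begin{theorem}\label{t:core}
For a monic squarefree $f\in K[t]$ of degree $n\ge2$ without roots in $\RR$, an SP-algorithm finds a positive kernel $P\in K[s,t]$ such that $f(t)$ divides $1+P(t,t)$.
\end{theorem}

\begin{proof}
Fix $z\in\cZ$. Let $x=g^2/c\in\cA$ and $x_0=x(z)$ be given by Lemma~\ref{l:mono}. Write $x_0=r\zeta$ with $r>0$ and $|\zeta|=1$. For $\xi\ge0$,
$$|\xi-x_0|^2=(\xi-r)^2+\xi r|\zeta-1|^2\ge\tfrac14|\zeta-1|^2(\xi+r)^2 ,$$
and hence $|\xi-x_0|\ge(\xi+1)/(8n^2)$.

Put $\delta=1/(32n^3)$ and $\Omega=9n/\delta$. Using sign queries, choose an integer $b\in[1,n+1]$ such that $|x(y)+b|\ge1/2$ for all $y\in\cZ$. This is possible because each root excludes at most one integer. By bisection find $\alpha\in\bQ(\bi)$, with $O(n\log n)$ bits, such that $|\alpha-x_0|<\Omega^{-2n}$. Then
$$|\xi-\alpha|\ge\frac{\xi+1}{16n^2}\ge\delta(\xi+b)\qquad\text{for }\xi\ge0 .$$

Thus the rational quadratic $q(\xi)=(\xi-\alpha)(\xi-\bar\alpha)-\delta^2(\xi+b)^2$ is nonnegative on $[0,\infty)$. Either all its coefficients are nonnegative, or its minimum is attained at a positive point and we can complete the square. In both cases
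$$\tau_z=\frac{q(x)}{\delta^2(x+b)^2}$$
is an explicit nonnegative combination of at most three squares in $\cA$. Moreover,
$$1+\tau_z=\frac{x-\alpha}{\delta(x+b)}\cdot\frac{x-\bar\alpha}{\delta(x+b)} .$$
Since $|\alpha+b|\le n+6$, each factor has modulus at most $(2n+13)/\delta\le\Omega$ at every root. At $z$ the first factor has modulus less than $\Omega^{1-2n}$.

Carry this out for every $z$ and put
$$\tau=\prod_{z\in\cZ}(1+\tau_z)-1 .$$
Then $|1+\tau(y)|<1$ at all roots, so all values of $\tau$ have negative real parts. The characteristic polynomial $\sum_j\chi_j\lambda^j$ of multiplication by $\tau$ is therefore a real Hurwitz polynomial, and all $\chi_j$ are positive. By the Cayley--Hamilton theorem,
$$-1=\sum_{j=1}^n\frac{\chi_j}{\chi_0}\,\tau^j\qquad\text{in }\cA .$$
The right side is a polynomial in the $\tau_z$ with nonnegative coefficients. To obtain $P$, evaluate the same two formulas with each $\tau_z$ replaced by the positive kernel of its sum of squares.
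\end{proof}

\section{Sums of squares with a denominator}

We pass from the congruence of Theorem~\ref{t:core} to an identity. The link is a Lyapunov inequality for the companion matrix, of the kind used in the inertia theorem of A.~Ostrowski and H.~Schneider~\cite{OS}.

\begin{lemma}\label{l:scalar}
For a nonzero $\varphi\in K[t]$, an SP-algorithm decides whether $\varphi\ge0$ on $\RR$. If so, it finds a nonzero $q\in K[t]$ and a positive kernel $\Pi\in K[s,t]$ with $q(t)^2\varphi(t)=\Pi(t,t)$.
\end{lemma}

\begin{proof}
Let $D_j$ be the monic greatest common divisor of $\varphi,\varphi',\dots,\varphi^{(j)}$, and let $R_j=D_{j-1}/D_j$. Put $w=\prod_{j\text{ even}}R_j$ and $f=w^{-1}\prod_{j\text{ odd}}R_j$. Then $\varphi=aw^2f$, where $a\in K$ and $f$ is monic and squarefree. So $\varphi\ge0$ exactly when $a>0$ and $f$ has no roots in $\RR$. It remains to treat $f$, of degree $n\ge2$.

Let $P$ be given by Theorem~\ref{t:core}, and write
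$$1+P(s,t)=1+P(t,t)+(s-t)W(s,t).$$
Let $F$ be the companion matrix of $f$. Apply the linear map $s^jt^l\mapsto(F^\top)^jF^l$ to this identity. The left side becomes a symmetric matrix $Q\ge I$, and $1+P(t,t)$ becomes zero. Thus $Q=F^\top W_F-W_FF$, where $W_F$ is the image of $W$. As $Q$ is symmetric, the matrix $\Sigma=W_F-W_F^\top$ satisfies $F^\top\Sigma-\Sigma F=2Q$. For the pencil $T(t)=\Sigma(tI-F)$ this means
$$T(t)+T(t)^\top=2Q>0,\qquad\det T(t)=\det\Sigma\cdot f(t).$$

In particular, the leading principal minors $\Delta_1(t),\dots,\Delta_n(t)$ of $T(t)$ are positive for real $t$, and $\det\Sigma>0$. Put $\Delta_0=1$. Let $v_j(t)$ be the last column of the adjugate of the leading $j\times j$ block, padded with zeros. Then
$$v_j^\top Qv_j=v_j^\top Tv_j=\Delta_{j-1}\Delta_j .$$
Hence the positive kernel $(\det\Sigma)^{-1}\prod_jv_j(s)^\top Qv_j(t)$ takes the value $(\Delta_1\cdots\Delta_{n-1})^2f$ at $s=t$.
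\end{proof}

From now on the variables $s,t$ are treated as real when adjoints are taken.

\begin{lemma}\label{l:matrix}
For a matrix polynomial $\Phi(t)$ with coefficients in $\bHM_m(K)$, an SP-algorithm decides whether $\Phi\ge0$ on $\RR$. If so, it finds a monic $q\in K[t]$ and a positive kernel $\Pi$ over $K(\bi)$ with $q(t)^2\Phi(t)=\Pi(t,t)$.
\end{lemma}

\begin{proof}
Let $r$ be the rank of $\Phi$ over $K(\bi)(t)$. Permute rows and columns simultaneously so that the first $r$ columns are independent. The leading $r\times r$ block is then nonsingular. If $\Phi\ge0$, its leading minors $\Delta_1,\dots,\Delta_r$ are therefore nonzero nonnegative polynomials. Conversely, if they are such, then $\Phi\ge0$ by the elimination formula
$$\Phi=\sum_{j=1}^r\frac{l_jl_j^*}{\varphi_j},\qquad
\varphi_j=\Delta_{j-1}\Delta_j,\quad\Delta_0=1 .$$
Here the $k$th entry of $l_j$ is the minor with rows $1,\dots,j-1,k$ and columns $1,\dots,j$.

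Lemma~\ref{l:scalar} gives $q_j^2\varphi_j=\Pi_j(t,t)$. Put $q=\prod_jq_j\varphi_j$ and $\hat l_j=q\,l_j/(q_j\varphi_j)$. The kernel
$$\Pi(s,t)=\sum_j\Pi_j(s,t)\,\hat l_j(s)\hat l_j(t)^*$$
is positive and equals $q^2\Phi$ at $s=t$. Rescale it to make $q$ monic.
\end{proof}

\section{Construction of the solution}\label{s:constr}

The denominator $q$ adds states to the system. The following lemma removes them by one linear solve. It plays the part of Cassels' removal of denominators~\cite{Cassels}.

\begin{lemma}\label{l:elim}
Let $(\tilde A,\tilde B)$ be controllable, and let $\pi$ be a surjective matrix with $\pi\tilde A=A\pi$, $\pi\tilde B=B$. Suppose that $S=S^*$ and that the Hermitian form
\begin{equation}\label{e:ext}
\begin{pmatrix}\pi\xi\\u\end{pmatrix}^{\!*}G\begin{pmatrix}\pi\xi\\u\end{pmatrix}
-2\Re\,\xi^*S(\tilde A\xi+\tilde Bu)
\end{equation}
is nonnegative. Then the linear system
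\begin{equation}\label{e:J}
\pi J=I,\qquad\eta^*SJ=0\quad\text{for all }\eta\in\ker\pi
\end{equation}
has a solution $J$, and $H=J^*SJ$ satisfies~\eqref{e:lmi}.
\end{lemma}

\begin{proof}
The subspace $\cN=\ker\pi$ is invariant under $\tilde A$. Let $\cN_0$ be the set of $\eta\in\cN$ that are $S$-orthogonal to $\cN$. For $\eta\in\cN_0$ the nonnegative form~\eqref{e:ext} vanishes at $(\eta,0)$. So this vector lies in its kernel, that is,
$$\eta^*S\tilde B=0,\qquad\eta^*S\tilde A=-(\tilde A\eta)^*S .$$
Applying the second identity to vectors of $\cN$ shows that $\tilde A\eta\in\cN_0$. By induction $\eta^*S\tilde A^j\tilde B=0$ for all $j$, and controllability gives $S\eta=0$.

Let $\cN_1$ be a complement of $\cN_0$ in $\cN$. The form $S$ is nondegenerate on $\cN_1$, so the whole space is the direct sum of $\cN_1$ and its $S$-orthogonal complement. Since $S\cN_0=0$, this complement is $S$-orthogonal to all of $\cN$. The restriction of $\pi$ to it is still surjective. Thus~\eqref{e:J} is solvable.

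For $\xi=Jx$ we have $\tilde A\xi+\tilde Bu-J(Ax+Bu)\in\cN$. Therefore $\xi^*S(\tilde A\xi+\tilde Bu)=x^*H(Ax+Bu)$, and~\eqref{e:ext} gives~\eqref{e:lmi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nonstrict}]
Statement~2 implies statement~1 because $\Re(\bi\omega\,x^*Hx)=0$. For the converse put
$$\chi(t)=\det(tI+\bi A),\qquad V(t)=-\bi\operatorname{adj}(tI+\bi A)B,\qquad
Z(t)=\begin{pmatrix}V(t)\\\chi(t)I\end{pmatrix}.$$
Then $\bi tV=AV+\chi B$. Hence statement~1 implies $\Phi=Z^*GZ\ge0$ on $\RR$. The algorithm tests this by Lemma~\ref{l:matrix} and answers ``no'' if the test fails. Otherwise it obtains $q$ and $\Pi$, and we construct $H$ from them. We use the description of storage functions by polynomials in two variables~\cite{WT}.

The polynomial $\psi=q\chi$ is monic; let $e$ be its degree. Then $\deg(qV)<e$ and $\deg\Pi(t,t)\le2e$. The kernel $\Pi$ has degree at most $e$ in each variable, because by positivity its last nonzero diagonal block is the leading coefficient of $\Pi(t,t)$. Division gives
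\begin{equation}\label{e:div}
q(s)q(t)\,Z(s)^*GZ(t)-\Pi(s,t)=\bi(t-s)\,\Xi(s)^*S\,\Xi(t),
\end{equation}
where $\Xi(t)=(I,tI,\dots,t^{e-1}I)^\top$ and $S$ is a constant Hermitian matrix.

Define constant matrices $\tilde A,\tilde B,\pi$ by
$$\bi t\,\Xi=\tilde A\,\Xi+\psi\tilde B,\qquad qV=\pi\,\Xi .$$
Up to the factor $\bi$, the pair $(\tilde A,\tilde B)$ is in block companion form, so it is controllable. The coefficients of the block column
$$W(t)=\begin{pmatrix}\Xi(t)\\\psi(t)I\end{pmatrix}$$
form an invertible triangular matrix. Hence the identity $\bi t\,qV=A\,qV+\psi B$ gives $\pi\tilde A=A\pi$ and $\pi\tilde B=B$. The range of $\pi$ is $A$-invariant and contains that of $B$, so $\pi$ is surjective.

Let $\tilde G$ be the matrix of the form~\eqref{e:ext}. Identity~\eqref{e:div} says that $W(s)^*\tilde GW(t)=\Pi(s,t)$. So $\tilde G$ is congruent to the coefficient matrix of $\Pi$, and $\tilde G\ge0$. Lemma~\ref{l:elim} now gives $H$.
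\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:strict}]
If $X$ and $(\alpha,\beta)$ are admissible and $\alpha Y_1z=\beta Y_2z$, then $z^*\Lambda(X)z\ge0$. So statement~2 implies statement~1.

Assume statement~1. Put $r=1$ in the line case and $r=2$ in the arc case. Let $\Psi(\varepsilon,\omega)$ be the matrix of the Hermitian form in $(x_1,z)$
$$\varepsilon\,z^*Gz-\varepsilon^2|z|^2+|x_1-Y_2z|^2+|\omega^rx_1-Y_1z|^2 .$$

\emph{Existence of $\varepsilon$.} We claim that, for all sufficiently small $\varepsilon>0$, $\Psi(\varepsilon,\omega)>0$ for all real $\omega$. Otherwise the form is nonpositive at nonzero vectors along a sequence with $\varepsilon\to0$. There $z\ne0$, and we may take $|z|=1$. Then
$$z^*Gz\le\varepsilon,\qquad x_1-Y_2z\to0,\qquad\omega^rx_1-Y_1z\to0 .$$
Along a subsequence $z$ converges, and $(1,\omega^r)/(1+|\omega|^r)$ tends to an admissible pair $(\alpha,\beta)$. In the limit $\alpha Y_1z=\beta Y_2z$ and $z^*Gz\le0$, which is a contradiction.

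\emph{Computation of $\varepsilon$.} Regard $\det\Psi$ as a polynomial in $\omega$. Where its leading coefficient is nonzero, the number of its distinct real roots is determined by the signs of this coefficient and of the signed subresultant coefficients of $\det\Psi$ and its derivative~\cite[Chapter~4]{BPR}. These are polynomials in $\varepsilon$. A nonzero polynomial $\sum_{j\ge l}a_j\varepsilon^j$, $a_l\ne0$, has no root in the interval
$$0<\varepsilon\le\frac{|a_l|}{2\sum_j|a_j|}.$$
Let $\varepsilon_0$ be the least of these bounds. The number of real roots is then constant for $0<\varepsilon\le\varepsilon_0$, and so it is zero. By continuity of the eigenvalues, $\Psi(\varepsilon_0,\omega)>0$ for all real $\omega$.

\emph{Computation of $X$.} Apply Theorem~\ref{t:nonstrict} to the controllable system
$$\bi\omega x_j=\bi x_{j+1},\qquad j=1,\dots,r,$$
with state $x=(x_1,\dots,x_r)$ and input $(z,x_{r+1})$. Since $\Psi(\varepsilon_0,\omega)\ge0$, we obtain a Hermitian block matrix $H=(H_{jl})$ such that, for all values of the variables,
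$$\varepsilon_0z^*Gz-\varepsilon_0^2|z|^2+|x_1-Y_2z|^2+|x_{r+1}-Y_1z|^2
\ge2\Re\Bigl(\bi\sum_{j,l=1}^rx_j^*H_{jl}x_{l+1}\Bigr).$$
Put $X=\bi H_{1r}/\varepsilon_0$. Taking $x_1=Y_2z$, $x_{r+1}=Y_1z$ and, for $r=2$, $x_2=0$, we get $G-\Lambda(X)\ge\varepsilon_0I$.

For $r=1$ the matrix $X$ is skew-Hermitian, as required. For $r=2$, taking $x_1=x_3=0$ and $z=0$ gives $X+X^*\ge0$. Now add $\varepsilon_1I$ to $X$, where
$$\varepsilon_1=\frac{\varepsilon_0}{1+\Tr(Y_1^*Y_1+Y_2^*Y_2)} .$$
This makes $X+X^*>0$ and preserves $G>\Lambda(X)$.

On an arbitrary input the algorithm answers ``no'' if $\det\Psi\equiv0$ or if the algorithm of Theorem~\ref{t:nonstrict} does so. In all other cases it returns a valid $X$. Thus it also decides statement~1.
\end{proof}

\section{Example. One rational formula is not enough}

The pieces in Theorem~\ref{t:param} cannot be dispensed with, even for two states and one input. Consider the chain of integrators $(x_1,x_2,u)=(v,\omega v,\omega^2v)$ with $G=\operatorname{diag}(c,a,1)$. The strict frequency-domain inequality is $\omega^4+a\omega^2+c>0$. It holds on
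$$\cD=\{(a,c)\in\bR^2\;|\;c>0,\ a>-2\sqrt c\,\}.$$

Suppose that a rational function $H(a,c)$ satisfies~\eqref{e:lmi} at all points of $\cD$ where it is defined. The difference of the two sides of~\eqref{e:lmi} is a positive semidefinite Gram matrix of $\omega^4+a\omega^2+c$. Let $\lambda(a,c)$ be the real part of its $(1,3)$ entry. Its diagonal is $(c,\,a-2\lambda,\,1)$, so
$$\lambda\le a/2,\qquad\lambda^2\le c .$$

The rational function $\lambda(\alpha\rho,\rho^2)/\rho$ is bounded for $\alpha>-2$, $\rho>0$. Hence its Laurent expansion in $\rho$ has the form $\mu(\alpha)+O(\rho)$ with a rational $\mu$. We have $\mu(\alpha)\le\alpha/2$ and $|\mu(\alpha)|\le1$ for $\alpha>-2$. The substitution $(\alpha,\rho)\mapsto(-\alpha,-\rho)$ shows that $\mu$ is odd. Therefore $\mu(\alpha)=\alpha/2$ on $(-2,2)$, and so identically. This contradicts $|\mu(\alpha)|\le1$ for $\alpha>2$.

\section{Example. Parameter-dependent S-procedure}

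The existence of continuous solutions is common to Yakubovich lemma and S-procedure~\cite{Gusev06}. Theorems~\ref{t:strict} and~\ref{t:param} are not. For $1<p<2$ and $0<\varepsilon<1$, consider the LMI in one multiplier $h\ge0$
$$F_0(p,\varepsilon)-hF_1(p)=
\begin{pmatrix}p+\varepsilon&h\\h&1\end{pmatrix}\oplus
\begin{pmatrix}hp&p\\p&h\end{pmatrix}>0 .$$
Its solutions form the interval $\sqrt p<h<\sqrt{p+\varepsilon}$. So S-procedure is lossless for all values of the parameters.

Suppose that finitely many rational functions of $(p,\varepsilon)$ provide a multiplier at every point. Then one of them does so, for infinitely many $p$, along a sequence $\varepsilon\to0$. Expand it as $\varepsilon^j(r(p)+O(\varepsilon))$ with a nonzero rational function $r$. The expansion is valid for all but finitely many $p$. It follows that $j=0$ and $r(p)^2=p$ for infinitely many $p$, which is impossible.

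Hence there is no piecewise rational multiplier of any degree. In particular, no algorithm with a bounded number of arithmetic operations and comparisons finds a multiplier for this family of $4\times4$ inequalities.

\end{document}
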